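# Accelerating Multispectral Regularization by Denoising with Negative Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multispectral regularization by denoising (MS-RED) algorithm of Liu, Sun, and Kamilov takes a momentum sequence $\{q_k\}$ as an input, but its $O(1/t)$ bound on the squared residual covers only $q_k=1$. We ask whether *any* sequence accelerates the algorithm for all nonexpansive denoisers. We show that no sequence with $q_k\ge1$ does, and we construct one with $0<q_k\le1$ that attains the optimal rate $O(1/t^2)$. Its momentum coefficients lie in $[-1-\varepsilon,0]$ for any prescribed $\varepsilon>0$, whereas coefficients in $[-1,0]$ give no acceleration. The construction works for every averaged operator. In particular, the inertial proximal point method reaches the optimal rate without an anchor or a correction term.

## 1 Introduction

Regularization by denoising (RED) [2] reconstructs an image by combining a measurement model with a denoiser. Liu, Sun, and Kamilov [1] adapted it to multispectral (MS) imaging and added the momentum step of Nesterov's accelerated gradient method. They proved an $O(1/t)$ rate with the momentum switched off, and observed that their algorithm often converges with Nesterov's sequence as well. The usual theory of acceleration does not apply here, because practical denoisers have nonsymmetric Jacobians and so define no objective function [3].

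MS-RED is an *inertial* fixed-point iteration, a class that includes the inertial proximal point method of Alvarez and Attouch [4]. Such iterations converge for sufficiently small momentum [4–6], and can diverge with Nesterov's momentum [7]. To our knowledge, their best guarantees for a fixed, general averaged operator are $O(1/t)$ or $o(1/t)$ in the squared residual. The optimal rate $O(1/t^2)$ [8] has been reached by changing the iteration, through Halpern's anchor [9, 10] or through an added correction term [7, 11–13]. Kim [7] notes that the earlier inertial methods carry no accelerated guarantee, and describes his correction term as essential to obtaining one. In other settings, unusual step-size schedules improve gradient descent [14] and min-max methods [15, 16], negative momentum stabilizes gradient descent-ascent [17, 18], and inertia reduces the sample complexity of stochastic fixed-point problems [19].

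In this paper, we show that the iteration need not be changed. With a constant step size and a predetermined momentum schedule, MS-RED attains $O(1/t^2)$ for every smooth convex data term and every nonexpansive denoiser, linear or not. The schedule repeats a six-step pattern of coefficients close to $-1$, with a small damping that increases over time. We also prove that nonnegative momentum never improves on the order $1/t$, even when chosen adaptively, and neither does momentum in $[-1,0]$. Thus $-1$ is the exact threshold at which nonpositive momentum starts to accelerate.

## 2 Proposed Method

### 2.1 Inverse Problem Formulation

Let $x\in\mathbb R^n$ be a vectorized MS cube, observed through noisy measurements $y\approx Ax$. Let $g$ be a data-fidelity term, such as $\frac12\|y-Ax\|^2$. Given a denoiser $\mathsf D$ and a weight $\tau>0$, RED seeks a zero of
$$\mathsf G(x)=\nabla g(x)+\tau\,(x-\mathsf D(x)).$$
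The algorithm of [1] is the following.

> **Algorithm 1 (MS-RED).** Input: $x^0=s^0$, a step size $\gamma>0$, and $\{q_k\}_{k\ge0}$. For $k=1,2,\dots$, set
> $$x^k=s^{k-1}-\gamma\,\mathsf G(s^{k-1}),\qquad s^k=x^k+\beta_k(x^k-x^{k-1}),\qquad \beta_k=\frac{q_{k-1}-1}{q_k}.$$

The plain iteration, Nesterov's sequence, and its restarted variants all have $q_k\ge1$, and hence $\beta_k\ge0$.

### 2.2 The Momentum Schedule

For a small $h>0$, let $a=1-h$ and $b=1+h$, and define the nodes
$$(v_0,v_1,\dots,v_6)=(-a,\ a,\ -ab,\ b,\ -b,\ ab,\ -a). \tag{1}$$
A *cycle* consists of six iterations, and a *block* consists of consecutive cycles with the same damping.

> **Algorithm 2 (schedule).** Input: $h$ and integers $K\ge2$, $J\ge0$.
> 1. For $j=0,\dots,J$, let $H_j=4^{J-j}$ and $N_j=K2^jH_j$. Let $N=\sum_jN_j$. Split the cycles $\ell=0,\dots,N-1$ into consecutive blocks of lengths $N_0,\dots,N_J$.
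> 2. Let $\varrho_{-1}=1$, and let $\varrho_\ell=\varrho_{\ell-1}H_j/(H_j+1)$ for $\ell$ in block $j$.
> 3. Let $u_{6\ell+i}=\varrho_\ell(v_i+a)$ for $0\le i\le6$, and let $\bar u=u_{6N+1}=a\varrho_{N-1}$.
> 4. Output $q_k=\dfrac{\bar u-u_k}{u_{k+1}-u_k}$ for $0\le k\le6N$, and $q_k=1$ for $k>6N$.

For $k\le 6N$, we have $u_k\le0$ when $k$ is even and $u_k\ge2\bar u$ when $k$ is odd. Hence $0<q_k\le1$, and
$$\beta_k=\frac{u_{k+1}-u_k}{u_k-u_{k-1}}\quad(1\le k\le6N),\qquad \beta_k=0\quad(k>6N). \tag{2}$$
Inside a cycle, $\beta_k=-1+O(h)$. At a junction between cycles, there is an additional factor $H_j/(H_j+1)$. Finally, $\beta_{6N}=-1/(2+h)$. So all the coefficients lie in $[-1-\varepsilon,0]$ once $h$ is small.

The following picture motivates the construction. The algorithm remembers a line, namely the one through its last two iterates, and the nodes say where on this line to evaluate $\mathsf G$. If $\gamma\mathsf G$ were a constant $f$, one cycle would move the point with coordinate $v$ by $-(3-\kappa v)f$, where $\kappa\approx h^3/4$. Different points travel at different speeds, so the slope of the line records the residual. Damping that slope then removes an energy of order $H_j\|f\|^2$ per cycle, while a plain step removes only order $\|f\|^2$. Relaxation schemes for conservation laws turn two speeds into dissipation in a similar way [20].

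### 2.3 Convergence Analysis

We use the three assumptions of [1], with the first slightly weakened.

**Assumption 1.** There is $x^*\in\mathsf{zer}(\mathsf G)$ with $\|x^0-x^*\|\le R_0$.

The set of solutions may be unbounded.

**Assumption 2.** The function $g$ is convex, and $\nabla g$ is $L_g$-Lipschitz with $L_g>0$.

This covers least squares with any measurement matrix.

**Assumption 3.** The denoiser $\mathsf D$ is nonexpansive.

It need not be differentiable or come from a regularizer.

**Theorem 1.** *Fix $\chi\in(\frac12,1]$ and $\varepsilon>0$. There is a constant $C=C(\chi,\varepsilon)$ with the following properties.*

*(a) For each $t\ge1$, there is a sequence $\{q_k\}\subset(0,1]$ with all $\beta_k\in[-1-\varepsilon,0]$, depending only on $\chi$, $\varepsilon$, and $t$, such that MS-RED satisfies*
$$\|\mathsf G(x^t)\|^2\le\frac{C}{\gamma^2t^2}R_0^2 \tag{3}$$
*whenever Assumptions 1–3 hold and $0<\gamma\le1/(\chi(L_g+2\tau))$.*

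*(b) There is one such sequence, independent of $t$, for which the right side of (3) bounds $\min_{k\le t}\|\mathsf G(x^k)\|^2$ for every $t\ge1$.*

The choice $\chi=1$ gives the step sizes of [1], and varying $\chi$ covers all $\gamma<2/(L_g+2\tau)$. The proof uses only that $\mathsf I-\gamma\mathsf G$ is averaged and has a fixed point. It therefore applies unchanged to the inertial proximal point, forward-backward, and Douglas–Rachford methods for monotone inclusions.

**Theorem 2.** *Let $g(x)=\frac12\|Ax\|^2$ with $\dim\ker A\ge2$, and let $t\ge1$. There are a linear nonexpansive denoiser and a point $x^0\neq0$ such that, for all $\gamma,\tau>0$, we have $\mathsf{zer}(\mathsf G)=\{0\}$ and*
$$\|\mathsf G(x^t)\|^2\ge4\tau^2\frac{t^t}{(t+1)^{t+1}}\|x^0\|^2\ge\frac{4\tau^2}{e(t+1)}\|x^0\|^2 \tag{4}$$
*whenever $\beta_1,\dots,\beta_{t-1}$ all lie in $[0,\infty)$ or all lie in $[-1,0]$.*

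The instance does not depend on the schedule, so (4) also holds for random and adaptive momentum, including restart rules. Both theorems are proved in Section 5.

## 3 Worst-Case Examples

Two explicit denoisers show the limits of acceleration. Both act on a subspace of $\ker A$, which is large in MS super-resolution, and vanish on its orthogonal complement. In both cases $g(x)=\frac12\|Ax\|^2$ and $\mathsf{zer}(\mathsf G)=\{0\}$.

The first rotates a plane through the angle $\varphi\in(0,\pi)$ with $\sin^2(\varphi/2)=1/(t+1)$. When $\gamma\tau=\frac12$, this is the exact worst case of the proximal point method found by Gu and Yang [21]. Theorem 2 uses this denoiser and shows that none of the schedules it covers beats their value.

The second is the signed shift behind the lower bound of Park and Ryu [8], which we recall. Take orthonormal $e_1,\dots,e_{t+1}\in\ker A$, with $\mathsf De_i=e_{i+1}$ for $i\le t$ and $\mathsf De_{t+1}=-e_1$. Start from $x^0=\sum_ie_i$. For any momentum, $x^t=Q(\mathsf D)x^0$ for a polynomial $Q$ of degree at most $t$ with $Q(1)=1$. The $t+1$ coordinates of $\mathsf G(x^t)=2\tau Q(\mathsf D)e_1$ sum to $2\tau$, so
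$$\|\mathsf G(x^t)\|^2\ge\frac{4\tau^2}{(t+1)^2}\|x^0\|^2.$$
Hence no dimension-free bound improves the dependence on $t$ in (3).

## 4 Conclusion

MS-RED can be accelerated to the optimal order in $t$ through the choice of $\{q_k\}$ alone, and doing so requires some $q_k<1$. This is a statement about what momentum can achieve in the worst case. Our constant is large and unoptimized, and anchored methods remain simpler and have much better constants. We have not settled whether one schedule can satisfy (3) at every iterate, or whether coefficients of mixed sign in $[-1,\infty)$ can accelerate.

## 5 Proofs of the Theorems

### 5.1 Proof of Theorem 1

The main ingredient is that each cycle satisfies two energy inequalities with different speeds. We combine them using three known devices: comparison with a resolvent trajectory [22], averaging in the graph of a monotone operator followed by a Brøndsted–Rockafellar step [23], and passage from suffix averages to the last iterate [24].

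The operator $\nabla g$ is $1/L_g$-cocoercive by the Baillon–Haddad theorem [25], and $\tau(\mathsf I-\mathsf D)$ is $1/(2\tau)$-cocoercive. Their sum is therefore $1/(L_g+2\tau)$-cocoercive, as shown in [1]. Hence $\mathsf F=\gamma\mathsf G$ satisfies
$$\langle\mathsf Fs-\mathsf Fs',s-s'\rangle\ge\chi\|\mathsf Fs-\mathsf Fs'\|^2. \tag{5}$$
Equivalently, the closed set
$$M=\{(s-\chi\mathsf Fs,\ \mathsf Fs):s\in\mathbb R^n\}$$
is monotone: $\langle f-\eta,\xi-r\rangle\ge0$ for all $(\xi,f),(r,\eta)\in M$. It contains $(x^*,0)$. Minty's theorem [25, Theorem 21.1] says that, for any $T>0$, a monotone $M$ is maximal exactly when $\mathsf I+TM$ is onto. This holds for $T=\chi$ by construction. Therefore
$$\text{for all }x\in\mathbb R^n\text{ and }T>0,\text{ some }(r,\eta)\in M\text{ satisfies }r+T\eta=x. \tag{6}$$

We fix $h$ in Step 3 and $K$ in Step 5. The letter $C$ and the notation $O(\cdot)$ denote constants depending only on $\chi$ and $h$. They do not depend on $K$ before $K$ is fixed.

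**Step 1: The algorithm moves a line.** Define affine maps $X_k:\mathbb R\to\mathbb R^n$ by $X_0\equiv x^0$ and
$$X_k(u)=X_{k-1}(u)-\frac{u-u_{k-1}}{u_k-u_{k-1}}\,\mathsf Fs^{k-1},\qquad1\le k\le6N.$$
Induction using (2) gives $X_k(u_{k-1})=x^{k-1}$, $X_k(u_k)=x^k$, and $X_k(u_{k+1})=s^k$.

Write $X_k'$ for the slope. For $0\le\ell\le N$, put $x_\ell=x^{6\ell}$ and $z_\ell=\varrho_{\ell-1}X'_{6\ell}$. For $\ell$ in block $j$, put
$$\bar z_\ell=\varrho_\ell X'_{6\ell},\qquad\omega_\ell=\frac{\bar z_\ell}{\kappa H_j},\qquad\text{where }\kappa=\frac{h^3}{ab(4-h^2)}.$$
Then
$$z_0=0,\qquad z_\ell=(1+1/H_j)\bar z_\ell=\bar z_\ell+\kappa\omega_\ell,\qquad s^{6N}=x_N+az_N. \tag{7}$$

Within cycle $\ell$, use the local lines $Y_i(v)=X_{6\ell+i}(\varrho_\ell(v+a))$. They begin with $Y_0(v)=x_\ell+(v+a)\bar z_\ell$, end with $Y_6(v)=x_{\ell+1}+(v+a)z_{\ell+1}$, and obey
$$Y_i(v)=Y_{i-1}(v)-\lambda_i(v)f_i,\qquad f_i=\mathsf F(Y_{i-1}(v_i)),\qquad\lambda_i(v)=\frac{v-v_{i-1}}{\Delta_i},$$
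where $\Delta_i=v_i-v_{i-1}$. Let $\xi_i=Y_i(v_i)+(1-\chi)f_i$, so that $(\xi_i,f_i)\in M$. Let $\Gamma_\ell=\sum_{i=1}^6\|f_i\|^2$.

**Step 2: Identities for the nodes.** From (1),
$$(\Delta_1,\dots,\Delta_6)=\big(2a,\ -a(2+h),\ b(2-h),\ -2b,\ b(2-h),\ -a(2+h)\big).$$
Direct summation gives
$$\sum_i\frac1{\Delta_i}=\frac h{ab}-\frac{4h}{ab(4-h^2)}=-\kappa,\qquad\sum_i\frac{v_i+v_{i-1}}{\Delta_i}=0,\qquad\sum_i\frac{v_iv_{i-1}}{\Delta_i}=h-\frac{4abh}{4-h^2}=3ab\kappa.$$
Let $p=3ab-a^2$. For either choice $w=\pm a$, write
$$\lambda_i=\lambda_i(w),\qquad\alpha_i=\frac{(w-v_{i-1})(w-v_i)+p}{\Delta_i}.$$
The point $w$ lies between any two consecutive nodes, so $\lambda_i\ge0$. The three sums give
$$\sum_i\alpha_i=0,\qquad\sum_i\lambda_i=3\mp\kappa a=:c_\pm,\qquad\sum_i\lambda_i(v_i-w)=-p\kappa. \tag{8}$$
As $h\to0$, we have $p\to2$, $c_\pm\to3$, and $\alpha_i\to(-1)^{i+1}$.

Let $\pi_\ell^\pm$ be the probability measure on $M$ that places mass $\lambda_i(\pm a)/c_\pm$ at $(\xi_i,f_i)$. Denote its mean by $(\xi_\ell^\pm,f_\ell^\pm)$. Put $a_-=0$ and $a_+=2a$, so that $\kappa a_\pm=c_--c_\pm$. Since $\xi_i=Y_0(v_i)+O(\sqrt{\Gamma_\ell})$, (8) yields
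$$\xi_\ell^\pm=x_\ell+\Big(a_\pm-\frac{p\kappa}{c_\pm}\Big)\bar z_\ell+O(\sqrt{\Gamma_\ell}),\qquad x_{\ell+1}=x_\ell-c_-f_\ell^-,\qquad\|f^-_\ell\|^2\le\Gamma_\ell. \tag{9}$$

**Step 3: Two energy inequalities.** We claim that, for small $h$, there is $\theta=\theta(\chi,h)>0$ such that, for both signs and every $r\in\mathbb R^n$,
$$2c_\pm\!\int\!\langle f,\xi-r\rangle\,d\pi^\pm_\ell+\theta\Gamma_\ell\le\|x_\ell+a_\pm\bar z_\ell-r\|^2+p\|\bar z_\ell\|^2-\|x_{\ell+1}+a_\pm z_{\ell+1}-r\|^2-p\|z_{\ell+1}\|^2. \tag{10}$$

Let $\mathcal E_i=\|Y_i(w)-r\|^2+p\|Y_i'\|^2$. The right side of (10) is $\mathcal E_0-\mathcal E_6$. Expanding the squares and using $Y_i(w)=\xi_i-(1-\chi)f_i+(w-v_i)Y_i'$ gives
$$\mathcal E_{i-1}-\mathcal E_i=2\lambda_i\langle f_i,\xi_i-r\rangle+\mathcal R_i,$$
where
$$\mathcal R_i=2\alpha_i\langle f_i,Y_i'\rangle+\Big(\lambda_i^2-2(1-\chi)\lambda_i+\frac p{\Delta_i^2}\Big)\|f_i\|^2.$$
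It remains to show that $\sum_i\mathcal R_i\ge\theta\Gamma_\ell$.

For small $h$, the $\alpha_i$ are positive for odd $i$, negative for even $i$, and sum to zero. Choose weights $\psi_{ii'}\ge0$, for odd $i$ and even $i'$, with row sums $\alpha_i$ and column sums $-\alpha_{i'}$. To do so, first assign $\min(\alpha_i,-\alpha_{i+1})$ to each pair $(i,i+1)$, and then distribute the remainder. As $h\to0$, these three weights tend to $1$ and the others tend to $0$. By monotonicity,
$$\sum_i\mathcal R_i\ \ge\ \mathcal Q:=\sum_i\mathcal R_i-2\sum_{i,i'}\psi_{ii'}\frac{\langle f_i-f_{i'},\xi_i-\xi_{i'}\rangle}{v_i-v_{i'}}.$$

Both $Y_i'$ and $(\xi_i-\xi_{i'})/(v_i-v_{i'})$ equal $Y_0'$ plus a linear combination of $f_1,\dots,f_6$. The terms containing $Y_0'$ cancel by the choice of $\psi$. Thus $\mathcal Q$ is a quadratic form in $f_1,\dots,f_6$, given by a scalar $6\times6$ matrix that converges as $h\to0$.

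In the limit, for odd $i$, we have
$$Y'_{i+1}=Y'_i+\tfrac12f_{i+1},\qquad\xi_i-\xi_{i+1}=2Y'_{i+1}+(1-\chi)(f_i-f_{i+1}).$$
Also $(\lambda_i,\lambda_{i+1})$ equals $(1,0)$ for the plus sign and $(0,1)$ for the minus sign. The limiting form is therefore
$$(2\chi-1)\sum_{i=1,3,5}\Big(\tfrac12\|f_i-f_{i+1}\|^2+\lambda_i\|f_i\|^2+\lambda_{i+1}\|f_{i+1}\|^2\Big),$$
which is positive definite. This proves (10) for small $h$, uniformly in the dimension. Fix such an $h$, small enough also that all $\beta_k\ge-1-\varepsilon$.

**Step 4: Bounding the slope.** Define
$$E_\ell(r)=\|x_\ell-r\|^2+p\|z_\ell\|^2,\qquad\Lambda_j=p\kappa^2H_j.$$
Start at any cycle $\ell_0$ with any pair $(r_{\ell_0},\eta_{\ell_0})=(r,\eta)\in M$. Use (6) to choose successive pairs in $M$ with $r_{\ell+1}+c_-\eta_{\ell+1}=r_\ell$. Monotonicity gives $\langle\eta_\ell-\eta_{\ell+1},\eta_{\ell+1}\rangle\ge0$, so $\|\eta_\ell\|\le\|\eta\|$ throughout.

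Apply (10) with the minus sign at the point $r_{\ell+1}$. By monotonicity, the integral is at least $\langle\eta_{\ell+1},\xi^-_\ell-r_{\ell+1}\rangle$. Moreover,
$$\|x_\ell-r_{\ell+1}\|^2-2c_-\langle\eta_{\ell+1},x_\ell-r_{\ell+1}\rangle\le\|x_\ell-r_\ell\|^2.$$
Together with (9), these give
$$E_{\ell+1}(r_{\ell+1})+\theta\Gamma_\ell\le\|x_\ell-r_\ell\|^2+p\|\bar z_\ell\|^2+2p\kappa\|\eta\|\|\bar z_\ell\|+C\|\eta\|\sqrt{\Gamma_\ell}.$$
For $\ell$ in block $j$, (7) and the definition of $\omega_\ell$ imply
$$p\|\bar z_\ell\|^2\le p\|z_\ell\|^2-2\Lambda_j\|\omega_\ell\|^2,\qquad2p\kappa\|\eta\|\|\bar z_\ell\|\le\Lambda_j(\|\eta\|^2+\|\omega_\ell\|^2).$$
Hence
$$E_{\ell+1}(r_{\ell+1})+\Lambda_j\|\omega_\ell\|^2+\tfrac\theta2\Gamma_\ell\le E_\ell(r_\ell)+(\Lambda_j+C)\|\eta\|^2. \tag{11}$$

**Step 5: A small slope forces a small residual nearby.** Let $W_j=\Lambda_jN_j/8$. For $\ell$ in block $j$, define
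$$m_\ell=\min_{(r,\eta)\in M}\Big\{\|\eta\|^2+\frac{E_\ell(r)}{W_j}\Big\}.$$
The minimum exists because $M$ is closed and the expression is coercive.

Let $I$ be an interval of cycles inside block $j$, starting at $\ell_0$, and let $(r,\eta)\in M$. For a sequence of vectors, write $\|\omega\|_I^2=\sum_{\ell\in I}\|\omega_\ell\|^2$ and $\partial\omega_\ell=\omega_{\ell+1}-\omega_\ell$. Put
$$\delta=\delta_j=\Big(\frac{H_j}{N_j}\Big)^{1/6}=(K2^j)^{-1/6},\qquad U^2=N_j\|\eta\|^2+\frac{E_{\ell_0}(r)+\sum_{\ell\in I}\Gamma_\ell}{H_j}+\|\omega\|_I^2.$$
We claim that, if $K$ is large enough in terms of $\chi$ and $h$, then
$$\sum_{\ell\in I}m_\ell\le\|\omega\|_I^2+C\delta U^2. \tag{12}$$
The coefficient $1$ in front of $\|\omega\|_I^2$ will prevent losses from accumulating over the blocks.

Set $\sigma=\delta^2/H_j\le\delta^2<1$. By (7), (9), and $\sigma N_j=\delta^{-4}$,
$$\sigma\big(\|z\|_I+\|\xi^\pm-x\|_I+\|f^-\|_I\big)\le C\delta^2U,\qquad\sigma E_{\ell_0}(r)\le\delta^2U^2,\qquad\frac{\|\eta\|^2}\sigma\le\delta^4U^2. \tag{13}$$

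*(i) A running average.* Let $\Pi_{\ell_0}$ be the point mass at $(r,\eta)$, and let $\Pi_{\ell+1}=(1-\sigma)\Pi_\ell+\sigma\pi^-_\ell$ for $\ell\in I$. Denote the mean of $\Pi_\ell$ by $(\zeta_\ell,\nu_\ell)$. For a finitely supported probability measure $\pi$ on $M$, define
$$\Phi_\ell(\pi)=\int\langle f-\nu_\ell,\xi-\zeta_\ell\rangle\,d\pi,\qquad e_\ell=\Phi_\ell(\Pi_\ell).$$
Integrating the monotonicity inequality against $\pi\otimes\Pi_\ell$ gives
$$\Phi_\ell(\pi)+e_\ell\ge0,\qquad\text{and in particular }e_\ell\ge0. \tag{14}$$

Let $d_\ell=\sigma(x_\ell-\zeta_\ell)$ and $V=U+\|d\|_I$. By (9), the sequence $\rho_\ell=c_-\nu_\ell+d_\ell$ satisfies
$$\rho_{\ell+1}=(1-\sigma)\rho_\ell+\sigma^2(x_\ell-\xi_\ell^-).$$
Young's convolution inequality and (13) give
$$\|c_-\nu+d\|_I\le\sigma^{-1/2}\|\rho_{\ell_0}\|+\sigma\|x-\xi^-\|_I\le C\delta U. \tag{15}$$
Also $\partial\zeta=d+\sigma(\xi^--x)$, $\partial\nu=\sigma(f^--\nu)$, and $\partial d=-\sigma(c_-f^-+\partial\zeta)$. Therefore
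$$\|\partial\zeta-d\|_I+\|\partial\nu\|_I+\|\partial d\|_I\le C\delta^2V. \tag{16}$$

*(ii) Testing both energy inequalities against the average.* Fix a sign and put $P_\ell=x_\ell+a_\pm\bar z_\ell-\zeta_\ell$. If $\ell,\ell+1\in I$, then (7) gives
$$x_{\ell+1}+a_\pm z_{\ell+1}-\zeta_\ell=P_{\ell+1}+\partial\zeta_\ell+\kappa a_\pm\omega_{\ell+1}.$$
The squared norm of this vector is at least $\|P_{\ell+1}\|^2+2\langle P_{\ell+1},\partial\zeta_\ell+\kappa a_\pm\omega_{\ell+1}\rangle$. Apply (10) at the point $\zeta_\ell$ and sum over $I$. Use $\|z_{\ell+1}\|\ge\|\bar z_{\ell+1}\|$ to telescope, and discard the negative terms at the last index. This gives
$$\sigma c_\pm\sum_{\ell\in I}\int\langle f,\xi-\zeta_\ell\rangle\,d\pi_\ell^\pm\le C\sigma E_{\ell_0}(r)-\sum_{\ell\in I\setminus\{\ell_0\}}\langle\sigma P_\ell,\ \partial\zeta_{\ell-1}+\kappa a_\pm\omega_\ell\rangle.$$
By (13) and (16), the sequences $\sigma P_\ell$ and $\partial\zeta_{\ell-1}$ each differ from $d_\ell$ by at most $C\delta^2V$ in the norm $\|\cdot\|_{I\setminus\{\ell_0\}}$. Also $\|d_{\ell_0}\|^2\le\delta^2U^2$. So the right side is at most
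$$-\|d\|_I^2+(c_--c_\pm)\|d\|_I\|\omega\|_I+C\delta^2V^2.$$
Next, (13) and (15) give
$$-\sigma\sum_{\ell\in I}\langle\nu_\ell,\xi_\ell^\pm-\zeta_\ell\rangle\le\frac{\|d\|_I^2}{c_-}+C\delta V^2.$$
Dividing the first estimate by $c_\pm$ and adding the second, we obtain
$$\sigma\sum_{\ell\in I}\Phi_\ell(\pi^\pm_\ell)\le\frac{c_--c_\pm}{c_\pm}\,\|d\|_I\Big(\|\omega\|_I-\frac{\|d\|_I}{c_-}\Big)+C\delta V^2. \tag{17}$$

*(iii) Using the two speeds.* The update of $\Pi_\ell$ gives
$$e_{\ell+1}=(1-\sigma)e_\ell+\sigma\Phi_\ell(\pi_\ell^-)-\langle\partial\nu_\ell,\partial\zeta_\ell\rangle.$$
Sum this over $I$, using $e_{\ell_0}=0$ and the nonnegativity of the final term $e_{\ell+1}$. Then (16), and (17) with the minus sign, give
$$\sigma\sum_{\ell\in I}e_\ell\le C\delta V^2. \tag{18}$$
By (14), the left side of (17) with the plus sign is therefore at least $-C\delta V^2$. Since $c_--c_+=2\kappa a>0$,
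$$\frac12\Big(\frac{\|d\|_I^2}{c_-^2}-\|\omega\|_I^2\Big)\le\frac{\|d\|_I}{c_-}\Big(\frac{\|d\|_I}{c_-}-\|\omega\|_I\Big)\le C\delta V^2.$$
In particular, $V^2\le CU^2+C\delta V^2$. Fix $K$ so large that $CK^{-1/6}\le\frac12$ for this last constant. Then $V\le CU$, and (15) gives
$$\|\nu\|_I^2\le\|\omega\|_I^2+C\delta U^2. \tag{19}$$

*(iv) Returning to the graph.* Let $T=\sqrt{H_jN_j}=1/(\sigma\delta)$. By (6), choose $(\hat r_\ell,\hat\eta_\ell)\in M$ with $\hat r_\ell+T\hat\eta_\ell=\zeta_\ell+T\nu_\ell$. Applying (14) to the point mass at this pair gives $T\|\hat\eta_\ell-\nu_\ell\|^2\le e_\ell$. So (18) implies $\|\hat\eta-\nu\|_I\le C\delta U$. Furthermore,
$$\frac{x_\ell-\hat r_\ell}T=\delta d_\ell+\hat\eta_\ell-\nu_\ell,\qquad\frac{z_\ell}T=\delta\sigma z_\ell,\qquad W_j=\frac{p\kappa^2T^2}8.$$
Hence $\sum_{\ell\in I}E_\ell(\hat r_\ell)/W_j\le C\delta^2U^2$. Using $(\hat r_\ell,\hat\eta_\ell)$ in the definition of $m_\ell$ and applying (19) proves (12).

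**Step 6: From one block to the next.** Let $\mu_j$ be the smallest $m_\ell$ in block $j$. Suppose it is attained at the cycle $\ell_0$ by the pair $(r,\eta)$. Then
$$\|\eta\|^2\le\mu_j,\qquad E_{\ell_0}(r)+W_j\|\eta\|^2=W_j\mu_j.$$
For $j<J$, let $I$ be the part of block $j$ from $\ell_0$ onward, and let $I'$ be block $j+1$. Note that $\Lambda_{j+1}N_{j+1}=W_j$. Summing (11) over $I\cup I'$ gives
$$\Lambda_j\|\omega\|_I^2+\Lambda_{j+1}\|\omega\|_{I'}^2+\frac\theta2\sum_{\ell\in I\cup I'}\Gamma_\ell\le\big(\Lambda_j|I|+W_j+CN_j\big)\mu_j. \tag{20}$$
The right side is at most $CH_jN_j\mu_j$. Summing (11) over $I$ alone shows that it also bounds $E_\ell(r_\ell)$ at the first cycle of $I'$.

Apply (12) on $I$ and on $I'$, each time with the pair $(r_\ell,\eta_\ell)$ at the first cycle of the interval. In both cases $U^2\le CN_j\mu_j$. Weighting the two inequalities by $\Lambda_j$ and $\Lambda_{j+1}$, and using (20), we get
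$$\Lambda_j|I|\mu_j+W_j\mu_{j+1}\le\big(\Lambda_j|I|+W_j+CN_j+C\delta_jH_jN_j\big)\mu_j.$$
Thus $\mu_{j+1}\le(1+C\delta_j+C/H_j)\mu_j$. Both $\sum_j\delta_j$ and $\sum_j1/H_j$ are geometric sums, bounded independently of $J$. Using $(x^*,0)$ in the definition of $m_0$, we conclude that
$$\mu_J\le C\mu_0\le\frac{CR_0^2}{W_0}\le C\,16^{-J}R_0^2. \tag{21}$$

**Step 7: The final plain iterations.** In the last block, $H_J=1$. Summing (11) from the minimizing cycle to the end gives a pair $(r_N,\eta_N)\in M$ with
$$\|\eta_N\|^2\le\mu_J,\qquad E_N(r_N)\le CN_J\mu_J. \tag{22}$$
Let $s=s^{6N}$ and $s'=r_N+\chi\eta_N$. Then $\mathsf Fs'=\eta_N$, and (7) gives $\|s-s'\|^2\le CN_J\mu_J$.

With $\mathsf S=\mathsf I-\mathsf F$, the remaining iterates are $x^{6N+i}=\mathsf S^is$ for $i\ge1$. By (5),
$$\|\mathsf Ss-\mathsf Ss'\|^2\le\|s-s'\|^2-(2\chi-1)\|\mathsf Fs-\mathsf Fs'\|^2.$$
Iterating this inequality shows that some $0\le i<N_J$ has $\|\mathsf F\mathsf S^is-\mathsf F\mathsf S^is'\|^2\le C\mu_J$. Since $\mathsf S$ is nonexpansive, $\|\mathsf F\|$ is nonincreasing along both orbits. Hence
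$$\|\mathsf Fx^t\|^2\le C\,16^{-J}R_0^2\qquad\text{for all }t\ge t_J:=6N+N_J. \tag{23}$$

We have $t_J\le13K4^J$. For $t\ge13K$, choose the largest $J$ with $13K4^J\le t$, and (23) gives (3). For $t<13K$, take $q_k=1$ and use $\|\mathsf Fx^t\|\le\|\mathsf Fx^0\|\le2R_0$. This proves (a).

For (b), concatenate the entries $q_0,\dots,q_{t_J-1}$ of the schedules for $J=0,1,2,\dots$. Each run ends with an entry equal to $1$, so the next run starts with $s^k=x^k$. Within a run, (11) with the pair $(x^*,0)$ gives $\|x_N-x^*\|\le R_0$, while (21) and (22) give $\|z_N\|^2\le C8^{-J}R_0^2$. By (7) and the nonexpansiveness of $\mathsf S$, run $J$ therefore multiplies the distance to $x^*$ by at most $1+C8^{-J/2}$. The product of these factors is finite. Runs $0,\dots,J$ take at most $18K4^J$ iterations in total, so (23), applied to the last completed run, proves (b). Before the first run is complete, the bound $\|\mathsf Fx^0\|\le2R_0$ suffices. ∎

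### 5.2 Proof of Theorem 2

Use the rotation of Section 3. Then $\langle\mathsf G(x),x\rangle>0$ for $x\ne0$, so $\mathsf{zer}(\mathsf G)=\{0\}$. Identify the rotated plane with $\mathbb C$ and take $x^0\neq0$ in it. On this plane, $\gamma\mathsf G$ is multiplication by $\lambda=\gamma\tau(1-e^{\mathrm i\varphi})$. Thus $x^k=P_k(1-\lambda)x^0$, where
$$P_0=1,\qquad P_1(w)=w,\qquad P_{k+1}(w)=w\big((1+\beta_k)P_k(w)-\beta_kP_{k-1}(w)\big).$$
By continuity, we may assume that all $\beta_k>-1$. Then $P_t$ has degree $t$, and $P_t(1)=1$.

We first show that $P_t$ has only real roots. Write $P_k(z^2)=z^kQ_k(z)\prod_{i<k}(1+\beta_i)$, with $\beta_0=0$. Then $Q_0=1$, $Q_1=z$, and
$$Q_{k+1}=zQ_k-b_kQ_{k-1},\qquad b_k=\frac{\beta_k}{(1+\beta_k)(1+\beta_{k-1})}.$$
So $Q_t$ is the characteristic polynomial of a tridiagonal matrix with zero diagonal whose opposite off-diagonal entries have products $b_k$. This matrix can be taken real symmetric if all $\beta_k\ge0$, and real skew-symmetric if all $\beta_k\le0$. In either case, the squares of its eigenvalues are real, and hence so are the roots of $P_t$.

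It follows that $P_t(1-\lambda)=\prod_{i=1}^t(1-h_i\lambda)$ with real $h_i$. The distance from $1$ to the line $\mathbb R\lambda$ is $\cos(\varphi/2)$, so each factor has at least this modulus. Therefore
$$\|\mathsf G(x^t)\|^2\ge4\tau^2\sin^2(\varphi/2)\cos^{2t}(\varphi/2)\,\|x^0\|^2.$$
Substituting $\sin^2(\varphi/2)=1/(t+1)$ gives (4). ∎

## References

[1] J. Liu, Y. Sun, and U. S. Kamilov, "Infusing learned priors into model-based multispectral imaging," arXiv:1909.09313, 2019.

[2] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[3] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, 2019.

[4] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, 2001.

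[5] F. Iutzeler and J. M. Hendrickx, "A generic online acceleration scheme for optimization algorithms via relaxation and inertia," arXiv:1603.05398.

[6] J. J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii-Mann iterations," arXiv:2210.03791.

[7] D. Kim, "Accelerated proximal point method for maximally monotone operators," *Math. Program.*, 2021; arXiv:1905.05149.

[8] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. ICML*, 2022.

[9] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, 2017.

[10] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[11] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skii-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," arXiv:2206.09462.

[12] Q. Tran-Dinh, "From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems," *Comput. Optim. Appl.*, 2024.

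[13] R. I. Boţ, E. Chenchene, and J. M. Fadili, "Fast Krasnoselskii-Mann method with overrelaxation and preconditioners," arXiv:2411.18574.

[14] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2024.

[15] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423.

[16] Y. Wu, W. Zheng, Y. Cai, and H. Luo, "Accelerating min-max optimization via power-law stepsizes," arXiv:2606.01764.

[17] G. Gidel et al., "Negative momentum for improved game dynamics," *Proc. AISTATS*, 2019.

[18] H. Shugart, S. Wang, and J. M. Altschuler, "Negative momentum for convex-concave optimization," arXiv:2604.17145.

[19] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, and L. Xiao, "Stochastic inertial Krasnosel'skii-Mann iteration achieves near-optimal sample complexity," arXiv:2609.28543.

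[20] S. Jin and Z. Xin, "The relaxation schemes for systems of conservation laws in arbitrary space dimensions," *Comm. Pure Appl. Math.*, 1995.

[21] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, 2020.

[22] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan*, 1975.

[23] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "$\varepsilon$-enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

[24] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *Proc. ICML*, 2013.

[25] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
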